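# How Many Local Minima Can a PAC-Bayesian Bound Have?

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC-Bayes-$\lambda$ bound of Thiemann, Igel, Wintenberger, and Seldin is known to be quasiconvex in its trade-off parameter under certain sufficient conditions. We describe its shape without those conditions. For every prior on a finite hypothesis space we give the exact threshold, in closed form, at which a second local minimum becomes possible. We then determine the largest possible number of local minima, including the leading constant. For a uniform prior on $m$ hypotheses it is $(\frac18+o(1))\ln m$ when $\ln m$ dominates the confidence term and the sample size is at least $2\ln m$. We also give an asymptotically sharp bound on the ratio between a local and the global minimum. As a by-product, the largest number of modes of a mixture of unit-variance Gaussians with means in $[-R,R]$ is $(\frac14+o(1))R^2$. To our knowledge, this number was previously known only up to a constant factor.

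## 1. Introduction

A PAC-Bayesian bound becomes a learning algorithm once it can be minimized. Thiemann et al. (2017) designed the PAC-Bayes-$\lambda$ bound for this purpose. It can be minimized in closed form over the posterior $\rho$ or over a trade-off parameter $\lambda$, and the algorithm alternates between the two steps. The procedure and its variants are used for weighted majority votes (Masegosa et al., 2020) and in reinforcement learning (Zitouni et al., 2025); see Seldin (2025) for an exposition.

Eliminating $\rho$ leaves a univariate function $\mathcal F(\lambda)$, whose shape decides what the algorithm returns. Three things are known about this shape, all from Thiemann et al. (2017). Here $n$ is the sample size and $\delta$ is the confidence parameter.

- $\mathcal F$ is quasiconvex under certain conditions on the empirical losses. For a uniform prior on $m$ hypotheses, these hold for all losses if $m\le 1+\frac{e^2}{4}\ln\frac{4n}{\delta^2}$. For $n=200$ and $\delta=0.25$ this means $m\le18$.
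- For the same $n$ and $\delta$ there is an example with two local minima and $m\approx2.7\cdot10^6$.
- Experiments with $m$ up to 2000 never produced a second minimum.

Sahu and Hemachandra (2019) likewise observed a single minimum for the square-root bound of McAllester (2003), and suggested that this bound may be quasiconvex.

We ask how many local minima $\mathcal F$ can have and how bad they can be. We first locate the point at which a second minimum becomes possible. For $n=200$ and $\delta=0.25$ it is at about 3050 hypotheses. The same threshold answers the question of Sahu and Hemachandra. Our main result is that beyond the threshold the largest number of local minima is asymptotic to
$$\frac18\left(\sqrt{\ln\frac{2m\sqrt n}{\delta}}-\sqrt{\ln\frac{2\sqrt n}{\delta}}\right)^2 .$$

The starting point is that each sublevel set of $\mathcal F$ is a superlevel set of a Gaussian mixture. Dytso et al. (2020) and Polyanskiy and Wu (2020) used variants of Jensen's formula to show that a unit-variance mixture with means in $[-R,R]$ has $O(R^2)$ modes. Kashyap and Krishnapur (2020) constructed mixtures with about $R^2/(4\pi)$ modes, and Polyanskiy and Wu independently attained the same order. These results do not apply to $\mathcal F$ directly, because the means and the variance of its mixture change with the level. We keep the idea of counting zeros by complex analysis and develop a version that handles changing levels and loses no constant factor.

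Section 2 collects basic identities. Section 3 gives the threshold, Section 4 bounds the values of local minima, and Section 5 counts them. Section 6 treats Gaussian mixtures.

## 2. A Brief Review of the PAC-Bayes-$\lambda$ Bound

#### Notations

Let $\mathcal H$ be a finite set of $m\ge2$ hypotheses with empirical losses $\hat L(h,S)\in[0,1]$ on a sample $S$ of size $n$. Put $\ell_h=n\hat L(h,S)$. Let $\pi$ be a prior with smallest mass $\pi_{\min}>0$, and let $\delta\in(0,1)$. We write
$$c=\ln\frac{2\sqrt n}{\delta},\quad \Lambda=\ln\frac1{\pi_{\min}},\quad u_-=\sqrt{2c},\quad u_+=\sqrt{2c+2\Lambda},\quad A=u_+-u_- .$$
Note that $c>\ln2$, so $u_->1$. Our upper bounds use only $c>\ln2$ and $\ell_h\ge0$. Our examples use real-valued losses in $[0,1]$. The letter $C$ and the $O(\cdot)$ notation stand for absolute constants.

#### The Bound

Let $q(\lambda)=\lambda(1-\lambda/2)$. Thiemann et al. (2017) show that, with probability at least $1-\delta$, the expected loss of every posterior $\rho$ is at most
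$$\frac{\lambda\,\mathbb E_\rho[\ell_h]+\mathrm{KL}(\rho\|\pi)+c}{n\,q(\lambda)}\qquad\text{for all }\lambda\in(0,2).$$
For fixed $\lambda$ the minimizer is $\rho_\lambda(h)\propto\pi(h)e^{-\lambda\ell_h}$, and $\mathcal F(\lambda)$ is the minimal value. We work with
$$T(\lambda)=n\mathcal F(\lambda)=\frac{\varphi(\lambda)}{q(\lambda)},\qquad \varphi(\lambda)=c-\ln\mathbb E_\pi\big[e^{-\lambda\ell_h}\big].$$

Let $E(\lambda)$ and $V(\lambda)$ be the mean and variance of $\ell_h$ under $\rho_\lambda$, and let $K(\lambda)=c+\mathrm{KL}(\rho_\lambda\|\pi)$. Then
$$\varphi'=E,\qquad E'=-V,\qquad K=\varphi-\lambda E,\qquad K'=\lambda V.$$
Consequently $u(\lambda)=\sqrt{2K(\lambda)}$ is nondecreasing with values in $[u_-,u_+]$, and $\varphi/\lambda=(1-\lambda/2)T$ is decreasing. Differentiation gives
$$T'=\frac{\lambda^2f}{q^2},\qquad f=\frac E2-\frac{(1-\lambda)K}{\lambda^2},\qquad f'=\frac{2-\lambda}{2\lambda^3}\,(2K-\lambda^2V).\tag{1}$$

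The function $T$ tends to infinity at both ends of $(0,2)$. The analytic function $f$ is negative near $0$ and positive on $(1,2)$. Hence there are finitely many stationary points, all in $(0,1]$. At each of them, (1) gives
$$u=\lambda\sqrt T\le\sqrt T,\qquad E=T-u\sqrt T.\tag{2}$$

One round of alternating minimization maps $\lambda$ to $2/\big(1+\sqrt{1+2E/K}\big)$. This is a continuous nondecreasing map from $[0,1]$ to $(0,1]$, and its fixed points are the stationary points. The iterates therefore converge monotonically. Started from the prior ($\lambda=0$) they converge to the smallest stationary point. Started from $\lambda=1$ they converge to the largest.

## 3. The Exact Threshold for Quasiconvexity

Define
$$\sigma=\frac12\ln\frac{1-\pi_{\min}}{\pi_{\min}},\qquad c^*=\frac{\sigma^2}2-\ln\cosh\sigma .$$

**Theorem 1.** *If $c\ge c^*$, then for all empirical losses $\mathcal F$ has exactly one stationary point, and alternating minimization converges to the global minimum. If $c<c^*$ and $n\ge3\sigma$, then there are empirical losses for which $\mathcal F$ has at least two local minima.*

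Since $\ln\cosh\sigma\ge\sigma-\ln2$, a uniform prior satisfies $c\ge c^*$ whenever
$$m\le1+\exp\Big(2+2\sqrt{1+\ln(n/\delta^2)}\Big).$$
For $\delta=0.05$ and $n\ge100$ the right hand side exceeds 6000. This proves quasiconvexity in all the experiments of Thiemann et al. (2017), where the role of $n$ is played by the size of the validation sets.

The proof rests on the following lemma. Its Lagrange multiplier argument parallels the one by which Reeb and Wolf (2015) maximize the variance of $\ln\rho$.

**Lemma 2.** *Every distribution $\rho$ satisfies $\mathrm{Var}_\rho\big[\ln\frac{\rho(h)}{\pi(h)}\big]\le2\,\mathrm{KL}(\rho\|\pi)+2c^*$.*

**Proof.** Write $\iota_h=\ln\frac{\rho(h)}{\pi(h)}$ and $D=\mathrm{KL}(\rho\|\pi)$. Let $\rho$ maximize the continuous function $J=\frac12\sum_h\rho(h)\iota_h^2-\frac12D^2-D$. On the support of $\rho$, the partial derivative $\frac12\iota_h^2-D\iota_h-D-1$ does not depend on $h$. Hence $|\iota_h-D|$ equals a constant $s$ there.

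If $s=0$, then $J=-D\le0\le c^*$. Otherwise the sets $\Omega_\pm=\{h:\iota_h=D\pm s\}$ each have $\rho$-mass $\frac12$, so $\pi(\Omega_\pm)=\frac12e^{-D\mp s}$. These two numbers sum to at most one, which gives $D\ge\ln\cosh s$. Their ratio gives $s\le\sigma$. Thus $J\le s^2/2-\ln\cosh s\le c^*$, because $s^2/2-\ln\cosh s$ increases with $s$. ∎

**Proof of Theorem 1.** The variance in Lemma 2 equals $\lambda^2V$ for $\rho=\rho_\lambda$. If $c\ge c^*$, then $f'\ge0$ by (1). As $f$ is analytic and not constant, it is strictly increasing and has one zero.

Now let $c<c^*$. Put $K_0=c+\ln\cosh\sigma$, so that $\sigma<K_0<\sigma^2/2$, and put $\lambda_0=2K_0/(2K_0+\sigma)$. Give a hypothesis $h_0$ of mass $\pi_{\min}$ zero loss. Give all others
$$\ell_h=2\sigma/\lambda_0=2\sigma+\sigma^2/K_0<3\sigma\le n.$$
Then $\rho_{\lambda_0}(h_0)=\frac12$, and at $\lambda_0$ we have $K=K_0$, $E=\sigma/\lambda_0$, and $\lambda_0^2V=\sigma^2$. By (1), $f(\lambda_0)=0$ and $f'(\lambda_0)<0$. So $\lambda_0$ is a strict local maximum, and there is a local minimum on each side of it. ∎

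**Corollary 3.** *If $c\ge c^*$, the square-root bound $\mathbb E_\rho[\hat L(h,S)]+\sqrt{(\mathrm{KL}(\rho\|\pi)+c)/(2n)}$ is convex in $\rho$. If $c<c^*$ and $n\ge3\sigma$, there are losses for which it is not quasiconvex.*

**Proof.** Consider $K=c+\mathrm{KL}(\rho\|\pi)$ along a line with direction $v$ in the interior of the simplex. Then $K'=\sum_hv_h(\iota_h-D)$ and $K''=\sum_hv_h^2/\rho(h)$. If $c\ge c^*$, the Cauchy-Schwarz inequality and Lemma 2 give $(K')^2\le2KK''$. Hence $\sqrt K$ is convex.

If $c<c^*$, vary $\rho(h_0)$ and keep the other masses proportional to $\pi$. At $\rho(h_0)=\frac12$ we have $K=K_0$, $K'=2\sigma$, and $K''=4$, so $(\sqrt K)''<0$. Give $h_0$ loss $0$ and the others loss $\sigma/\sqrt{2nK_0}\le1$. This point is then a strict local maximum along the line. ∎

## 4. The Quality of Local Minima

**Theorem 4.** *Every stationary point $\lambda$ satisfies*
$$\mathcal F(\lambda)\le\Big(1+\frac{\Lambda^2}{4c(c+\Lambda)}\Big)\min\mathcal F .$$
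*If $\Lambda\to\infty$ and $n\ge\Lambda+\Lambda^2/(2c)$, there are losses for which alternating minimization started from the prior attains this ratio up to a factor $1-o(1)$. Started from $\lambda=1$, it always converges to a value of at most $2\min\mathcal F$.*

Thus the initialization matters. Starting from the prior can cost a factor of order $\Lambda/c$, whereas starting from $\lambda=1$ costs at most a factor of two. We use the following comparison, which is needed again in Section 5.

**Lemma 5.** *Let $\lambda_1,\lambda_2$ be stationary points, in either order, and put $s_i=\sqrt{T(\lambda_i)}$ and $u_i=u(\lambda_i)$. Then*
$$s_1-s_2\le\frac{(u_1-u_2)^2}{2u_1},\qquad \frac{s_1}{s_2}\le\frac{u_-^2+u_+^2}{2u_-u_+}.$$

**Proof.** We may assume $s_1>s_2$. Write $E_i=E(\lambda_i)$. Optimality of $\rho_{\lambda_1}$ at $\lambda_1$ gives $2\lambda_1(E_1-E_2)\le u_2^2-u_1^2$. By (2), $\lambda_1=u_1/s_1$ and
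$$E_1-E_2=(s_1-s_2)(s_1+s_2-u_2)+s_1(u_2-u_1)\ge s_1(s_1-s_2+u_2-u_1).$$
Substitution gives the first claim. Dividing it by $s_2\ge u_2$ gives $s_1/s_2\le(u_1^2+u_2^2)/(2u_1u_2)$, and the second claim follows. ∎

**Proof of Theorem 4.** The first statement is the square of the second inequality in Lemma 5. For the last statement, let $\bar\lambda$ be the largest stationary point and $\lambda^*\le\bar\lambda$ a global minimizer. Since $(1-\lambda/2)T$ is decreasing, $T(\lambda^*)\ge(1-\bar\lambda/2)T(\bar\lambda)\ge T(\bar\lambda)/2$.

For sharpness, fix $\gamma\in(0,1)$. Give a hypothesis $h_0$ of mass $\pi_{\min}$ zero loss, and give all others $\ell_h=\ell:=\gamma\Lambda+\gamma^3\Lambda^2/(2c)$. Put $\lambda_0=\gamma\Lambda/\ell$. For $\lambda\le\lambda_0$ we have $\rho_\lambda(h_0)\le2e^{-(1-\gamma)\Lambda}$, so $K=c+o(1)$ and $E=(1-o(1))\ell$. Therefore
$$2\lambda_0^2f(\lambda_0)=(\gamma^2-\gamma^3-o(1))\Lambda^2/\ell>0,$$
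and the smallest stationary point lies below $\lambda_0$. At that point (2) gives
$$\sqrt T=\frac u2+\sqrt{E+\frac{u^2}4}\ge(\gamma^{3/2}-o(1))\frac{\Lambda+2c}{\sqrt{2c}} .$$
On the other hand, $\min T\le T(1)\le2(c+\Lambda)$. Letting $\gamma\to1$ completes the proof. ∎

## 5. The Number of Local Minima

**Theorem 6.** *There is an absolute constant $A_0$ such that the following holds for $A\ge A_0$.*

*(a) For every prior and all empirical losses, $\mathcal F$ has at most $\big(1+C\frac{\ln\ln A}{\ln A}\big)\frac{A^2}{16}$ local minima.*

*(b) If the prior is uniform and $n\ge2\ln m$, there are empirical losses for which $\mathcal F$ has at least $\frac{A^2}{16}-CA\sqrt{\ln A}$ local minima.*

For a uniform prior, $A^2/16=\frac18(\sqrt{c+\ln m}-\sqrt c)^2$. This is $(\frac18+o(1))\ln m$ when $c=o(\ln m)$.

The proof of (a) uses $u_+$ only as an upper bound on $u$. Part (a) therefore remains valid if $A$ is replaced by any larger number. In particular, for $A<A_0$ the number of local minima is bounded by an absolute constant.

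#### The Associated Gaussian Mixture

For a level $t>0$, introduce the coordinate $x=\lambda\sqrt t$. We write $T(x)$ and $u(x)$ for the values at $\lambda=x/\sqrt t$. With $\mu_h=\sqrt t-\ell_h/\sqrt t$, define
$$G(x)=e^{tq(\lambda)-\varphi(\lambda)}=\sum_h\pi(h)\,e^{-c+\mu_hx-x^2/2},\qquad \psi=\ln G=q(\lambda)\,(t-T).\tag{3}$$
Up to a constant factor, $G$ is a mixture of unit-variance Gaussians with means $\mu_h$. Moreover, $T<t$ exactly where $G>1$.

The function $\psi(x)+x^2/2$ is convex and equals $-c$ at $0$. From (3) and $K=\varphi-\lambda\varphi'$ we get
$$|G(x+iy)|\le G(x)e^{y^2/2},\qquad x\psi'(x)-\psi(x)=\frac{u(x)^2-x^2}2 .\tag{4}$$

#### The Upper Bound

The stationary points of $T$ are the critical points of $(\ln G)/q$. Jensen's formula cannot be applied to this function, because $G$ has complex zeros. The next lemma counts the critical points of a function $B$ that is defined on only part of a disc, using a comparable function $H$ defined on the whole disc. It is proved in Appendix A.

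**Lemma 7.** *Let $\varepsilon>0$ be sufficiently small, and put $s=\ln(1/\varepsilon)$ and $\theta=1-\ln(150s)/s$. Let $\mathbb D$ be the open disc, of radius $r$, whose diameter is the real segment $[a-\eta,b+\eta]$, where $\eta>0$. Assume the following.*

- *$H$ is holomorphic near $\overline{\mathbb D}$, real on the real axis, and $|H|<1$ on $[a,b]$. Let $U$ be the component of $\{z\in\mathbb D:|H(z)|<1\}$ containing $[a,b]$.*
- *$B$ is holomorphic on $U$, with $|H|/4\le|B|\le|H|$ on $U$ and $|B|\le9\varepsilon$ on $[a,b]$.*
- *$B'$ vanishes at points $a<x_1<\dots<x_k<b$. Both $|B(a)-B(x_1)|$ and $|B(b)-B(x_k)|$ are at least $\kappa\in(0,1)$.*

*Let $\Phi$ be the harmonic function on $\mathbb D$ with boundary values $\ln^+|H|+2+\ln(1/\kappa)$. Then for every $\tau>0$,*
$$2\theta k\le\frac r\eta\big(\tau\,\Phi(a)+\tau^{-1}\Phi(b)\big).$$

**Proof of Theorem 6(a).** Let $M$ be the number of stationary points. There are at most $(M+1)/2$ local minima, so it suffices to bound $M$. We take $A$ sufficiently large and set
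$$\varepsilon=A^{-1/10},\qquad \Delta=\varepsilon/u_+ .$$
Note that $u_+/u_-\le1+A$.

*Step 1: grouping the stationary points by level.* Consider a grid of spacing $\Delta$ with a uniformly random offset. A *cell* is a component of $\{\lambda:\sqrt{T(\lambda)}\text{ is not on the grid}\}$ that contains a stationary point.

The function $T$ is monotone between consecutive stationary points. Let $u_j,u_{j+1}$ be the values of $u$ at two such points. By Lemma 5, they lie in different cells with probability at most
$$\min\Big\{1,\frac{(u_{j+1}-u_j)^2}{2u_-\Delta}\Big\}\le\frac{u_{j+1}-u_j}{\sqrt{2u_-\Delta}} .$$
The expected number of cells is thus at most $1+A/\sqrt{2u_-\Delta}\le2A^{3/2}\varepsilon^{-1/2}$. By Markov's inequality and a union bound, we can fix an offset such that

- there are at most $4A^{3/2}\varepsilon^{-1/2}$ cells, and
- at every stationary point, $\sqrt T$ is at distance at least $\Delta/(8M)$ from the grid.

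*Step 2: the geometry of a cell.* In each cell choose a stationary point, let $t$ be the value of $T$ there, and use the coordinate $x=\lambda\sqrt t$. The cell becomes an interval $(a,b)$ of length $d$. By (2), the chosen point $x_0$ satisfies $x_0=u(x_0)\in[u_-,u_+]$, and $t>1$. On $[a,b]$ we have $|t-T|\le3\Delta\sqrt t$, and hence $|\psi(x)|\le3\Delta x$. We claim that
$$\frac{u_-}3\le a,\qquad b\le\min\Big\{2u_+,\frac54\sqrt t\Big\},\qquad |u(x)-x|\le3\ \text{ on }[a+1,b-1].\tag{5}$$

Suppose $[x-1,x+1]\subseteq[a,\min\{b,2u_+\}]$. On this interval $|\psi|\le6\varepsilon$ and $\psi''\ge-1$, so $|\psi'(x)|\le\frac12+12\varepsilon\le1$. Then (4) gives $|u(x)-x|\le3$. If $b>2u_+$, the choice $x=2u_+-1$ would contradict $u\le u_+$. So $b\le2u_+$, and the last part of (5) follows.

If $b>\frac54\sqrt t$, the cell contains $\lambda=1$ and $\lambda=\frac54$. Since $\varphi$ is nondecreasing, $T$ at $\lambda=\frac54$ is at least $\frac{16}{15}$ times $T$ at $\lambda=1$. As $T>1$ everywhere, $\sqrt T$ would vary by more than $\Delta$ on the cell, which is impossible.

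Finally, suppose $a<u_-$. Convexity of $\psi+x^2/2$ on $[0,u_-]$ gives $-6\varepsilon\le-c+(a/u_-)(2c+6\varepsilon)$, so $a\ge u_-/3$. This proves (5).

We also have
$$u(a)\le a+4,\qquad u(b)\ge b-4.\tag{6}$$
This follows from (5) when $d\ge2$, and from $u(x_0)=x_0$ when $d<2$.

Attach to each end of the cell a *margin* of length $\eta=\min\{\varepsilon d,\frac16\}$. Define
$$e_-=(a-u(a-\eta))_+,\qquad e_+=(u(b+\eta)-b)_+,\qquad \tilde e_+=e_++\frac{e_+^2}{2b},$$
and let $w=u(b+\eta)-u(a-\eta)\le A$. By (6) and $d\le b$,
$$d+e_-+e_+\le w+8,\qquad 2d\tilde e_+\le2de_++e_+^2.\tag{7}$$
By (4), the derivative $(\psi/x)'$ is at most $b\tilde e_+/x^2$ on the right margin and at least $-ae_-/x^2$ on the left margin. Integrating, we obtain
$$\psi(x)\le1+e_-(a-x)_++\tilde e_+(x-b)_+\qquad\text{on }[a-\eta,b+\eta].\tag{8}$$

*Step 3: counting in one cell.* Suppose the cell contains $k$ stationary points. Let $\mathbb D$ be the disc with diameter $[a-\eta,b+\eta]$, so that $r=d/2+\eta$. Put
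$$\tilde q(z)=z\Big(1-\frac z{2\sqrt t}\Big),\qquad H=\frac{6u_+(G-1)}{\tilde q},\qquad B=\frac{3u_+\operatorname{Log}G}{\tilde q}.$$
By (5), $u_-/24\le|\tilde q|\le3u_+$ on $\overline{\mathbb D}$. Where $|H|<1$ we therefore have $|G-1|<\frac12$. There the principal logarithm is holomorphic and $|H|/4\le|B|\le|H|$.

On $[a,b]$ we have $|H|\le36\varepsilon<1$ and $B=3u_+(t-T)/\sqrt t$. So $|B|\le9\varepsilon$ there, and $B'$ vanishes at the stationary points. By Step 1, Lemma 7 applies with $\kappa=\varepsilon/(3M)$.

Put $L=\ln(AM)$. By (4) and (8), the boundary value of $\Phi$ at $x+iy$ is at most
$$CL+y^2/2+e_-(a-x)_++\tilde e_+(x-b)_+ .$$
If $z_0$ is the center of $\mathbb D$, the harmonic extension of $y^2/2$ is $(r^2-\operatorname{Re}(z-z_0)^2)/4$. It is at most $r\eta/2$ at $a$ and $b$. The function $(x-b)_+$ is at most the harmonic function $\eta(x-a+\eta)/(2r)$, and symmetrically for $(a-x)_+$. Since $r/\eta\le C(d+1/\varepsilon)$, Lemma 7 gives, for $\tau\ge1$,
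$$2\theta k\le\tau\Big(\frac{r^2}2+re_-+\eta\tilde e_+\Big)+\frac1\tau\Big(\frac{r^2}2+r\tilde e_++\eta e_-\Big)+C\tau\Big(d+\frac1\varepsilon\Big)L.\tag{9}$$

*Step 4: short cells.* If $d\le A^{-2}$, then $d\tilde e_+=O(1)$, and (9) with $\tau=1$ gives $k\le CL/\varepsilon$.

If $A^{-2}<d\le\varepsilon A$, take $\tau=\varepsilon^{-1/2}$. By (7), $d(d+e_-)\le\varepsilon Aw+8(w+8)$ and $2d\tilde e_+\le(w+8)^2$. Hence
$$k\le C\varepsilon^{1/2}Aw+C\varepsilon^{-3/2}(1+w)L .$$

We show that $\sum w=O(A)$ over the cells of this second kind. By Lemma 5, their values of $\sqrt t$ are within a factor $1+A$ of each other. Their lengths on the $\lambda$-axis are therefore within a factor $A^4$.

If a point $\lambda$ lies in the right margins of two cells, the nearer cell lies inside the margin of the farther one. It is then shorter by a factor of at least $1/\varepsilon=A^{1/10}$. The same holds for left margins. So each $\lambda$ belongs to $O(1)$ of these cells and their margins. Since $u$ is monotone, $\sum w=O(A)$.

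By Step 1, the cells with $d\le\varepsilon A$ together contain at most $CA^{1.95}+CA^{1.7}L$ stationary points.

*Step 5: long cells.* By (6), the number $N$ of cells with $d>\varepsilon A$ is $O(1/\varepsilon)$. Index them from left to right, each with its own coordinate. By (7) and (9) with $\tau=1$,
$$\theta k_i\le\frac{1+C\varepsilon}8\Big(d_i^2+2d_i(e_{i,-}+e_{i,+})+e_{i,+}^2\Big)+C\Big(d_i+\frac1\varepsilon\Big)L.\tag{10}$$
Define
$$g_0=a_1-u_-+4,\qquad g_N=u_+-b_N+4,\qquad g_i=a_{i+1}-b_i+12\quad(0<i<N).$$
By (6) these are nonnegative, $a_{i+1}\ge b_i-8$, and $\sum d_i+\sum g_i=A+O(1/\varepsilon)$. Clearly $e_{1,-}\le g_0$ and $e_{N,+}\le g_N$. We check that $e_{i,+}\le g_i$ and $e_{i+1,-}\le g_i$ for $0<i<N$.

Since $(1-\lambda/2)T$ is decreasing, $t_{i+1}\le2t_i$. So the right margin of cell $i$ has length less than $1$ in the coordinate of cell $i+1$. By (5), $u\le a_{i+1}+4$ on this margin, which gives $e_{i,+}\le g_i$.

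Suppose the left margin of cell $i+1$ meets cell $i$. Then $b_i/\sqrt{t_i}\ge(a_{i+1}-\frac16)/\sqrt{t_{i+1}}$, so $\sqrt{t_i/t_{i+1}}\le b_i/(b_i-9)\le2$. The margin thus has length less than $1$ in the coordinate of cell $i$, and (5) gives $u\ge b_i-4$ on it. If it does not meet cell $i$, the same bound follows from (6). In both cases $e_{i+1,-}\le g_i$.

Now sum (10), using
$$\sum_i\Big(d_i^2+2d_i(g_{i-1}+g_i)+g_i^2\Big)\le\Big(\sum_id_i+\sum_ig_i\Big)^2 .$$
Together with Step 4, this yields
$$M\le\frac{1+C\varepsilon}{\theta}\cdot\frac{A^2}8+CA^{1.95}+CA^{1.7}\ln(AM).$$
This inequality forces $M\le A^3$, so its last term is $O(A^{1.7}\ln A)$. Since $1-\theta=O(\ln\ln A/\ln A)$, part (a) follows. ∎

#### The Lower Bound

To match the upper bound we make $G$ flat to high order at one point and then perturb it. With unrestricted weights, Gauss-Hermite quadrature would provide the flat mixture. A uniform prior calls for an equal-weight substitute, which is constructed in Appendix B.

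**Lemma 8.** *Let $d$ be a sufficiently large integer. Put*
$$R=\sqrt{2d}+1,\qquad x_0=R+\sqrt{2c+2\ln(4R)},\qquad \omega(\xi)=e^{(x_0+\xi)^2/2-c},$$
*and assume $m\ge d^4\omega(R)$. On polynomials $Q$ of degree at most $d$, let $\Gamma(Q)$ be the standard Gaussian expectation. Then every linear functional sufficiently close to $\Gamma$ has the form*
$$\mathcal L_\xi(Q)=\frac1m\sum_{h=1}^m\omega(\xi_h)\,e^{-\xi_h^2/2}\,Q(\xi_h)\qquad\text{for some }\xi\in[-R,R]^m .$$

**Proof of Theorem 6(b).** Let $d=2k$ be the largest even integer such that
$$2R+\sqrt{2\ln(4R)}+\sqrt{8\ln d}\le A.$$
Since $R=2\sqrt k+1$, we have $k\ge A^2/16-CA\sqrt{\ln A}$.

Put $\sqrt t=x_0+R$. Then $\sqrt t+\sqrt{8\ln d}\le u_+$, so $t+8\ln d\le2c+2\ln m$. This is the condition $m\ge d^4\omega(R)$ of Lemma 8.

For $\xi\in[-R,R]^m$ set $\ell_h=\sqrt t\,(R-\xi_h)$. These losses are admissible, because $0\le\ell_h\le Au_+\le2\ln m\le n$. We have $\mu_h=x_0+\xi_h$. Expanding $e^{\xi z-z^2/2}$ in the Hermite polynomials $\mathrm{He}_j$ turns (3) into
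$$G(x_0+z)=\sum_{j\ge0}\mathcal L_\xi(\mathrm{He}_j)\frac{z^j}{j!}.$$
Now $\Gamma(\mathrm{He}_0)=1$ and $\Gamma(\mathrm{He}_j)=0$ for $j\ge1$. By Lemma 8, the Taylor polynomial of degree $d$ can be made equal to any polynomial close enough to the constant $1$.

Fix a small $\vartheta>0$. For every small $\epsilon>0$ we can then choose $\xi$ such that, for $|z|\le1$,
$$\Big|G(x_0+z)-1+\vartheta\prod_{j=1}^d(z-j\epsilon)\Big|\le C'|z|^{d+1}.$$
By compactness of $[-R,R]^m$, the constant $C'$ does not depend on $\epsilon$.

At the points $z=(j+\frac12)\epsilon$, $j=0,\dots,d$, the product has sign $(-1)^j$ and order $\epsilon^d$. For small $\epsilon$ it dominates the remainder. Thus $G>1$ and $T<t$ at the odd-numbered points, while $G<1$ and $T>t$ at the even-numbered ones. So $T$ has at least $k$ local minima. ∎

## 6. Modes of Gaussian Mixtures

Because Theorem 6(a) is uniform in $c$, it contains the problem of Dytso et al. (2020) and Kashyap and Krishnapur (2020) as a limiting case.

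**Theorem 9.** *As $R\to\infty$, the largest number of local maxima of a mixture of unit-variance Gaussian densities with means in $[-R,R]$ is $(\frac14+o(1))R^2$.*

**Proof.** The mixture $G$ in the proof of Theorem 6(b) has at least $k$ local maxima, and its means lie within $2\sqrt k+1$ of $x_0$. The construction works for every large $k$, by taking $m$ large enough. This gives the lower bound.

Conversely, suppose a mixture has $k$ local maxima. It is analytic, so there are points $z_0<\dots<z_{2k}$ at which its values alternately rise and fall strictly. This persists under approximation of the mixing measure. We may therefore take the mixture to be proportional to a finite sum $F(z)=\sum_hw_he^{-(z-\xi_h)^2/2}$, with $w_h>0$ and $\sum_hw_h=1$.

For large $x_0$ put $\mu_h=x_0+\xi_h$ and $\sqrt t=2x_0$, and define
$$\ell_h=\sqrt t\,(\sqrt t-\mu_h)\ge0,\qquad e^{-c}=\sum_hw_he^{-\mu_h^2/2},\qquad \pi(h)=w_he^{c-\mu_h^2/2}.$$
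Then $G(x_0+z)=F(z)$. By (3), $t-T(x_0+z_j)\to\frac83\ln F(z_j)$ as $x_0\to\infty$. So $T$ eventually has at least $k$ local minima.

We have $u_-\ge x_0-R$ and $u_+^2=\max_h(\mu_h^2-2\ln w_h)$. Hence eventually $c>\ln2$ and $A\le2R+1$. Theorem 6(a), whose proof needs only $c>\ln2$ and $\ell_h\ge0$, gives $k\le(1+o(1))(2R+1)^2/16$. ∎

## 7. Conclusion

The confidence term and the smallest prior mass determine exactly when the PAC-Bayes-$\lambda$ bound is quasiconvex for all losses, given a mild condition on the sample size. They also give asymptotically sharp bounds on the number of local minima and on their values. For practice, the results certify alternating minimization for uniform priors on several thousand hypotheses at the usual confidence levels. For larger hypothesis spaces they support starting from $\lambda=1$.

Our upper bounds hold for every loss in $[0,1]$, but we have not shown that the examples can be realized with the zero-one loss. We have also found the exact threshold only for the second local minimum. The exact threshold for the $k$-th remains open.

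## Appendix A. Proof of Lemma 7

We show that critical points of $B$ force $|H|$ to be almost as small as zeros would. The first step is a Schwarz lemma with prescribed critical points, in the spirit of Nehari (1947).

By the maximum principle, $U$ is simply connected. It is also symmetric about the real axis. Map it conformally onto the strip $\{\alpha+i\beta:|\beta|<\pi/2\}$ so that $U\cap\mathbb R$ goes increasingly onto $\mathbb R$. Let $\alpha_j$ be the image of $x_j$. In Steps 1 and 2 we regard $B$ as a function on the strip.

The sum of the Green functions with poles at these points is
$$v=\sum_{j=1}^k\operatorname{artanh}\frac{\cos\beta}{\cosh(\alpha-\alpha_j)} .$$
Its positive superlevel sets are compact. Differentiating and using $\operatorname{artanh}y\le y/(1-y^2)$ gives
$$-\frac{\partial v}{\partial|\beta|}\ge v\,|\tan\beta|.\tag{11}$$
On the real axis, the $j$-th term equals $\operatorname{arsinh}(1/\sinh|\alpha-\alpha_j|)$, and its derivative has absolute value $1/\sinh|\alpha-\alpha_j|$. Hence, outside $[\alpha_1,\alpha_k]$, the function $v$ increases towards this interval and
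$$|\partial v/\partial\alpha|\ge v.\tag{12}$$

*Step 1: a bound on the derivative.* Consider
$$\Theta=\ln|B'|+v-\ln v+\ln\cos\beta+\beta^2/2 .$$
Away from the poles, $\ln|B'|+v$ is subharmonic. By (11), the Laplacian of $-\ln v$ is $|\nabla v|^2/v^2\ge\tan^2\beta$. The last two terms together have Laplacian $-\tan^2\beta$. So $\Theta$ is subharmonic away from the poles. At the poles it tends to $-\infty$, because $B'$ vanishes there.

The Schwarz-Pick lemma gives $|B'|\cos\beta\le\frac12$, so $\Theta\le2$ on $\{v=1\}$. By the maximum principle,
$$|B'|\le\frac{e^2\,v\,e^{-v}}{\cos\beta}\qquad\text{on }\{v\ge1\}.\tag{13}$$

*Step 2: a bound on the function.* From a point with $v=s$, move vertically to the real axis. Then, if necessary, move horizontally to $[\alpha_1,\alpha_k]$, where $|B|\le9\varepsilon$. The function $v$ increases along this path.

By (11), (13), and $1/\cos\beta\le1+|\tan\beta|$, the integral of $|B'|$ over the vertical part is at most $e^2(\pi s/2+1)e^{-s}$. By (12) and (13), the horizontal part contributes at most $e^2e^{-s}$. Therefore
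$$|H|\le4|B|\le150\,s\,e^{-s}=e^{-\theta s}\qquad\text{on }\{v=s\}.\tag{14}$$

If $v(b)\ge1$, the same horizontal estimate gives $\kappa\le|B(b)-B(x_k)|\le e^{2-v(b)}$, and likewise at $a$. In all cases,
$$\max\{v(a),v(b)\}\le2+\ln(1/\kappa).\tag{15}$$

*Step 3: gluing.* Return to $U$. By (14) and the maximum principle, $\ln|H|\le-\theta v$ on $U\cap\{v\le s\}$. Define
$$W=\begin{cases}-\theta v&\text{on }U,\\ \ln^+|H|&\text{on }\mathbb D\setminus U.\end{cases}$$
At a point of $\partial U\cap\mathbb D$, the function $W$ is continuous and $W=\ln|H|=0$. Nearby, $W\ge\ln|H|$. So $W$ has the submean property at such points, and it is subharmonic on $\mathbb D$.

Let $g$ be the Green function of $\mathbb D$. The function $W+\theta\sum_jg(\cdot,x_j)$ has removable singularities at the points $x_j$ and is subharmonic. Its upper limit on $\partial\mathbb D$ is at most $\ln^+|H|$. The maximum principle and (15) give
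$$\theta\sum_jg(a,x_j)\le\Phi(a),\qquad \theta\sum_jg(b,x_j)\le\Phi(b).\tag{16}$$

*Step 4: counting.* Rescale $\mathbb D$ to the unit disc, so that $b=-a=1-\eta/r$. For $x\in(a,b)$ put $X=(1+x)/(1-x)$. Then
$$g(b,x)=\ln\frac{1-bx}{b-x}=2\operatorname{artanh}\Big(X\,\frac{1-b}{1+b}\Big)\ge\frac\eta rX,$$
and symmetrically $g(a,x)\ge\frac\eta rX^{-1}$. Since $\tau/X+X/\tau\ge2$, the lemma follows from (16). ∎

## Appendix B. Proof of Lemma 8

We follow the topological approach to equal-weight quadrature of Bondarenko et al. (2013) and Kane (2015). In particular, the use of total variation comes from Kane's Proposition 20.

For a polynomial $Q$ of degree at most $d$, put
$$P(\xi)=Q(\xi)e^{-\xi^2/2},\qquad \|Q\|^2=\int_{\mathbb R}P^2,\qquad f_Q=\omega P.$$
Let $J=[-R,R]$. On $J$ the function $\omega$ is increasing, and $\omega(-R)=4R$.

*Step 1: estimates on the unit sphere.* Let $\|Q\|=1$. The function $P$ lies in the span of the orthonormal Hermite functions $\chi_0,\dots,\chi_d$. The Cauchy-Schwarz inequality and Mehler's formula give, for every $\tau>0$,
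$$P(\xi)^2\le e^{2d\tau}\sum_{i\ge0}e^{-2i\tau}\chi_i(\xi)^2=\frac{\exp(2d\tau-\xi^2\tanh\tau)}{\sqrt{\pi(1-e^{-4\tau})}} .$$
Taking $\tau=1/d$ gives $|P|\le Cd^{1/4}\le d$, and hence $\int|P|\ge1/d$. Taking $\tau=d^{-1/3}$ and using $\tau-\tanh\tau\le\tau^3/3$ gives
$$|P(\xi)|\le Cd^{1/12}\exp\big(-d^{1/6}(|\xi|-\sqrt{2d})\big)\qquad\text{for }|\xi|\ge R.$$
For large $d$, both $|P(-R)|$ and $\int_{\mathbb R\setminus J}|P|$ are therefore at most $d^{-3}$.

Let $p=\max_JP_+$. Then
$$\Gamma(Q)=\frac{2\int P_+-\int|P|}{\sqrt{2\pi}}\le\frac{4Rp+2d^{-3}-1/d}{\sqrt{2\pi}}\le4Rp-\frac1{3d}.$$
If $p>0$, then $\max_Jf_Q\ge4Rp$. If $p=0$, then $\max_Jf_Q\ge f_Q(-R)\ge-4Rd^{-3}$. In both cases,
$$\max_Jf_Q\ge\Gamma(Q)+\frac1{4d}.\tag{17}$$

The function $f_Q$ is a constant multiple of $e^{x_0\xi}Q(\xi)$, so it has at most $d+1$ intervals of monotonicity. Its total variation on $J$ is thus at most $2d(d+1)\omega(R)\le m/(16d)$.

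*Step 2: a continuous choice of points.* For $\|Q\|\le1$, let $\nu_Q$ be the probability measure on $J$ with density proportional to $e^{\beta f_Q}$. The functions $f_Q$ are uniformly bounded and equicontinuous on $J$. We can therefore fix $\beta$ so large that
$$\int f_Q\,d\nu_Q\ge\max_Jf_Q-\frac1{16d}\qquad\text{for all }\|Q\|\le1.$$

Let $\xi_h(Q)$ be the $(h-\frac12)/m$ quantile of $\nu_Q$. It depends continuously on $Q$. Splitting $J$ into $m$ intervals of equal $\nu_Q$-mass shows that $\frac1m\sum_hf_Q(\xi_h(Q))$ differs from $\int f_Q\,d\nu_Q$ by at most the total variation of $f_Q$ divided by $m$. With (17), this gives
$$\mathcal L_{\xi(Q)}(Q)\ge\Gamma(Q)+\frac1{8d}\qquad\text{for }\|Q\|=1.$$

Now let $\mathcal L$ be a functional with $\|\mathcal L-\Gamma\|<1/(8d)$, and identify the space of polynomials with its dual. The map $Q\mapsto\mathcal L_{\xi(Q)}-\mathcal L$ is continuous on the unit ball. On the unit sphere it has positive inner product with $Q$. By Brouwer's theorem it vanishes at some $Q$, so $\mathcal L=\mathcal L_{\xi(Q)}$. ∎
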